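# WHO TELLS THE CRITIC? ONE IDLE ACTION COORDINATE MAKES HINDSIGHT RL OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive RL (CRL) and KERL improve a goal-conditioned policy against a critic that is never told which goal was commanded. This critic estimates a posterior average over commands instead of the policy's value function, and it can lead the actor to arbitrarily poor behavior. We prove that the defect disappears when the action has one extra coordinate that the environment ignores. We analyze the gradient flow of a tabular critic, with an entropy-regularized actor and uniform exploration noise. From an arbitrarily small random initialization and with an annealed temperature, inner-product KERL has *bounded total regret* in every finite-horizon stochastic MDP, for every distribution of goals. With finitely many goals, CRL has logarithmic regret. No Bellman backups, importance weights or data filters are used. The actor learns unaided to inform the critic through the idle coordinate. The proof rests on an exact identity: the critic's underestimation drives the growth of the entropy of its embeddings. These embeddings are confined to a ball, so underestimation cannot persist.

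## 1 INTRODUCTION

Several scalable methods for goal-conditioned RL share one loop. A critic predicts the goals reached after a state-action pair, and an actor chooses the actions whose predicted future best matches the desired goal. CRL (Eysenbach et al., 2022) fits the critic by classification. KERL (Anonymous, 2026) fits it by regression onto fixed random features.

Whether this loop finds good policies has remained unclear. The authors of KERL show that its critic targets the *posterior-averaged goal occupancy measure*, which mixes the futures of all commands that could have produced the action. They also show that this is generally not the value function of the averaged policy. The improvement guarantee for CRL requires discarding trajectories that are unlikely under the relabeled goal, a filter that its main experiments omit.

The difficulty is real. Suppose that an action leads to a junction from which any of $N$ goals can be reached with certainty. If all commands take it, the critic credits it with probability $1/N$ for each goal. The actor then prefers an unreliable shortcut.

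Our first contribution (see Sec. 3) identifies a force within the loop that opposes this error. Give the action an idle coordinate $x$. If the critic slightly associates some value of $x$ with a goal $g$, then command $g$ selects it more often, and the association grows. We quantify this feedback by an exact **volume law**, valid along the whole training trajectory.

Our second contribution (see Sec. 4) is **global convergence**. For KERL with $m$ features, temperature $\alpha_t$ and initialization radius $\tau$, we prove

$$\mathrm{Reg}(T)\le C\Big(\int_0^T\alpha_t\,dt+1+\alpha_0\log\frac1\tau\Big),$$

where $C$ is explicit and does not depend on the goal distribution. The critic's score at the commanded goal also approaches the *optimal* action value. A similar regret bound holds for CRL. To our knowledge, these are the first optimality guarantees for a posterior-averaged critic in general stochastic environments.

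Our third contribution (see Sec. 5) concerns finite tables. A large finite alphabet of idle symbols gives near-optimality from almost every initialization. With too few symbols, and in particular with no idle coordinate, KERL can fail from every initialization and at every temperature. App. A discusses earlier work, including the ideas we borrow from signaling games.

## 2 HINDSIGHT ACTOR–CRITIC WITH AN IDLE COORDINATE

**Problem setting.** The state space is finite and split into layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. Episodes start from $p_0$ on $\mathcal S_1$, transitions go from each layer to the next, and the last layer is absorbing. Every finite MDP with a time limit has this form once the state includes the step count. There are $S$ non-terminal states and $A$ actions.

The goal space $\mathcal G$, the command distribution $p_g$ and the state-to-goal map $\varphi$ are arbitrary. The features $\mathbf z:\mathcal G\to\mathbb B$ are measurable, where $\mathbb B$ is the closed unit ball of $\mathbb R^m$. Sine–cosine random Fourier features and one-hot features are examples. The relabeled goal $g^+$ is the image under $\varphi$ of the state $k$ steps ahead, where $\Pr(k)=(1-\gamma)\gamma^k$ for $k\ge0$.

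**The idle coordinate.** Let $(\mathcal X,dx)$ be a probability space, whose points we call *symbols*. Under command $g$, the actor draws an intended action $b$ and a symbol $x$ with density $\pi_g(b,x\mid s)$. With probability $A\varepsilon$, where $0<\varepsilon\le1/A$, exploration replaces $b$ by a uniform action. The executed action is therefore $a$ with probability

$$\xi_{ba}=\varepsilon+(1-A\varepsilon)\mathbf 1\{a=b\}.$$

The critic sees $(s,a,x)$. Neither the environment nor later decisions see $x$. We write

$$\bar\pi_g(a,x\mid s)=\sum_b\pi_g(b,x\mid s)\,\xi_{ba},\qquad \nu_g(x\mid s)=\sum_b\pi_g(b,x\mid s).$$

**Value functions.** Under command $g$, let $d_g(s)$ be the probability of visiting $s$, and let $\mu_g(s,a)$ be the mean of $\mathbf z(g^+)$ after $(s,a)$. Then $Q_g=\langle\mu_g,\mathbf z(g)\rangle$ is the action value of $\pi_g$ for the kernel reward $(1-\gamma)\langle\mathbf z(\varphi(s)),\mathbf z(g)\rangle$. Let $V_g$ be its state value.

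Let $Q_g^*$ and $V_g^*$ be the optimal values under the same exploration noise. By coupling, they are within $2HA\varepsilon$ of the noiseless optimal values. Since the policy of any command $g'$ is admissible for goal $g$,

$$\langle\mu_{g'}(s,a),\mathbf z(g)\rangle\le Q^*_g(s,a). \tag{1}$$

**The actor.** The critic is a table $\omega(s,a,x)\in\mathbb R^m$, with KERL's inner-product score $\mathcal K_g(s,a,x)=\langle\omega(s,a,x),\mathbf z(g)\rangle$. The actor maximizes the expected score of the executed action plus $\alpha$ times its own entropy. This gives

$$\pi_g(b,x\mid s)=\frac{\exp\big(\tilde{\mathcal K}_g(s,b,x)/\alpha\big)}{Z_g(s)},\qquad \tilde{\mathcal K}_g(s,b,x)=\sum_a\xi_{ba}\mathcal K_g(s,a,x). \tag{2}$$

Given $x$, the law of $b$ is a softmax, whose entropy is at most $\log A$. Hence

$$\sum_b\pi_g(b\mid s,x)\,\tilde{\mathcal K}_g(s,b,x)\ge\max_b\tilde{\mathcal K}_g(s,b,x)-\alpha\log A. \tag{3}$$

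**The critic.** On-policy data have density $d(s,a,x)=\mathbb E_g[d_g(s)\bar\pi_g(a,x\mid s)]$, where $\mathbb E_g$ averages over $p_g$. Gradient flow on the regression loss $\frac12\|\omega(s,a,x)-\mathbf z(g^+)\|^2$ reads

$$\dot\omega(s,a,x)=\mathbb E_g\Big[d_g(s)\,\bar\pi_g(a,x\mid s)\,\big(\mu_g(s,a)-\omega(s,a,x)\big)\Big]. \tag{4}$$

Thus $\omega(s,a,x)$ moves at rate $d(s,a,x)$ toward the embedding of the posterior-averaged occupancy. Alg. 1 is the sampled version.

The policy and its values change with the training time $t$, which we usually omit. The temperature $\alpha_t$ is positive, non-increasing and continuously differentiable. Performance is measured by

$$\mathrm{Reg}(T)=\int_0^T\mathbb E_g\,\mathbb E_{s\sim p_0}\big[V^*_g(s)-V_g(s)\big]\,dt .$$

> **Algorithm 1: KERL with $M$ idle symbols**
>
> Draw all entries $\omega(s,a,x)$, $x\in\{1,\dots,M\}$, independently and uniformly from $\tau\mathbb B$. For each episode:
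>
> 1. Draw $g^c\sim p_g$ and roll out the actor of Eq. 2, with exploration noise.
> 2. For each visited $(s,a,x)$, draw $g^+$ from the same episode and set $\omega(s,a,x)\leftarrow(1-\eta)\,\omega(s,a,x)+\eta\,\mathbf z(g^+)$.

## 3 HINDSIGHT BIAS EXPANDS THE CRITIC

### 3.1 The volume law

For each state, regard $\omega_t(s,\cdot,x)\in\mathbb B^A$ as a random vector indexed by $x\sim dx$. Let $\mathcal D_t(s)\ge0$ be its relative entropy with respect to the uniform law on $\mathbb B^A$.

We call the initialization *random of radius* $\tau\in(0,1]$ if this vector is initially uniform on $(\tau\mathbb B)^A$ for every $s$. Then $\mathcal D_0(s)=Am\log(1/\tau)$. Such an initialization exists on $\mathcal X=[0,1]$, and it is the limit of the one in Alg. 1 as $M\to\infty$. The initial policies of any two commands differ by a factor of at most $e^{4\tau/\alpha_0}$. For small $\tau$, the symbols therefore start out almost uninformative.

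For a function $F_g(s,a,x)$, write

$$[F]_s=\mathbb E_g\Big[d_g(s)\sum_a\int F_g(s,a,x)\,dx\Big],\qquad [F]_j=\sum_{s\in\mathcal S_j}[F]_s .$$

In particular, $d(s)=[\bar\pi]_s$ sums to one over each layer. Define the weights

$$\kappa_g(s,a,x)=\sum_b\pi_g(b,x\mid s)\,\xi_{ba}^2,\qquad\text{so that}\qquad \varepsilon^2\nu\le\kappa\le\bar\pi. \tag{5}$$

The *hindsight bias* at $s$ is $B_s=[\kappa\,(Q-\mathcal K)]_s$. It is the signed, weighted amount by which the critic underestimates the value of the commanded goal.

**Lemma 3.1 (Volume law).** *If $\mathcal D_0(s)<\infty$, then along the flow of Eq. 4,*

$$\frac{d}{dt}\mathcal D_t(s)=m\,d(s)-\frac{B_s}{\alpha_t}. \tag{6}$$

*Consequently,*

$$\int_0^TB_s\,dt\le m\int_0^T\alpha_t\,d(s)\,dt+\alpha_0\mathcal D_0(s). \tag{7}$$

The proof is in App. B.2. Regression contracts the cloud of embeddings, while bias expands it. The identity holds because the actor scores with the same features that the critic predicts. It requires neither monotone improvement nor convergence of the parameters.

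### 3.2 Overestimation is transient

The critic may persistently overestimate $Q_g$, because other commands may reach $g$ better than command $g$ does. It cannot persistently overestimate $Q_g^*$. Let $O_j=[\bar\pi\,(\mathcal K-Q^*)_+]_j$.

**Lemma 3.2.** *For every measurable initialization with values in $\mathbb B$, the flow has a unique global solution, which stays in $\mathbb B$, and*

$$\int_0^\infty O_j\,dt\le2A\,|\mathcal S_j|.$$

*The same holds if Eq. 4 is multiplied by constant learning rates $\lambda_s\ge1$.*

See App. B.1 for the proof.

## 4 GLOBAL CONVERGENCE

### 4.1 How does bias control suboptimality?

A small signed bias does not by itself give a good policy. Errors of opposite signs may cancel, and the actor also needs correct values for actions that it rarely takes. The next result handles both issues. Let

$$R_j=\mathbb E_g\sum_{s\in\mathcal S_j}d_g(s)\big(V^*_g(s)-V_g(s)\big),\qquad U_j=[\nu\,(Q^*-\mathcal K)_+]_j .$$

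Note that $\mathrm{Reg}(T)=\int_0^TR_1\,dt$.

**Proposition 4.1.** *Consider any bounded scores and any policy satisfying Eq. 3. Let $\kappa'$ be weights with $\theta\nu\le\kappa'\le\bar\pi$, where $\theta\in(0,1]$. Set $c=1+1/\theta$ and $B_j=[\kappa'(Q-\mathcal K)]_j$. Then, for $1\le j\le H$,*

$$\max(R_j,U_j)\le\sum_{i=j}^Hc^{\,i-j}\big((c-1)B_i+c\,O_i+\alpha\log A\big). \tag{8}$$

The proof is in App. B.3. Exploration changes the action but keeps the symbol, so a symbol used by a command is tested with every action.

### 4.2 KERL

**Theorem 4.2.** *Run the flow of Eq. 4 from a random initialization of radius $\tau$. For every MDP, goal distribution and feature map as in Sec. 2, and every $T$,*

$$\mathrm{Reg}(T)\le\Gamma_T\triangleq(1+\varepsilon^{-2})^H\Big[(m+\log A)\int_0^T\alpha_t\,dt+SA\Big(2+\alpha_0m\log\frac1\tau\Big)\Big]. \tag{9}$$

*Moreover, in every layer $j\le H$,*

$$\int_0^T\big[\nu\,|\mathcal K-Q^*|\big]_j\,dt\le2\Gamma_T. \tag{10}$$

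See App. B.4 for the proof. There are three regimes.

- At constant temperature, the average regret is $O(\alpha+1/T)$.
- If $\alpha_t\to0$, the average regret vanishes.
- If $\alpha_t$ is integrable, the total regret is finite. For $p_g$-almost every goal and every $\delta>0$, the policy is then more than $\delta$ from optimal for only a finite amount of training time.

Eq. 10 weights all physical actions equally. On the symbols that a command uses, the posterior-averaged critic thus approaches that command's optimal Q-function in time average, although no Bellman equation is imposed. The proof also covers any initialization with finite $\mathcal D_0$, such as a small random perturbation of a bad fixed point.

### 4.3 Contrastive RL

Let $\mathcal G$ have $N$ elements and let $\mathbf z$ be one-hot, so that $Q_g$ is the discounted occupancy of $g$. The critic is now a table of logits $f_g(s,a,x)$. Gradient ascent on the binary contrastive objective of Eysenbach et al. (2022), with uniform negatives, gives

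$$\dot f_g=d(s,a,x)\Big(\rho^\pi(g\mid s,a,x)\,\sigma(-f_g)-\tfrac1N\,\sigma(f_g)\Big). \tag{11}$$

Here $\sigma$ is the logistic function and $\rho^\pi$ is the posterior-averaged occupancy. The actor is Eq. 2 with $f$ in place of $\mathcal K$.

**Theorem 4.3.** *Suppose that, for each $s$, the initial logits are uniform on $[-\tau,0]^{AN}$ under $x\sim dx$, with $\tau\in(0,1]$. Let $c=1+(N+1)\varepsilon^{-2}$ and $\ell_T=\log(e+T)$. Then*

$$\mathrm{Reg}(T)\le c^H\Big[(1+\log A)\int_0^T\alpha_t\,dt+SAN\Big(1+\ell_T+\alpha_0\log\frac{e(2N+\ell_T)}{\tau}\Big)\Big].$$

With an integrable temperature, the regret is $O(\log T)$. The proof is in App. B.5.

## 5 FINITE ALPHABETS

In this section, $\mathcal X=\{1,\dots,M\}$ carries the uniform probability measure.

### 5.1 Finitely many symbols suffice

**Theorem 5.1.** *Fix $\alpha>0$ and $M\ge2e^{2/\alpha}$, and let $c=1+2\varepsilon^{-2}$. Run Eq. 4 with learning rate $c^{\,j-1}$ in layer $j$. For Lebesgue-almost every initial table with entries in $\mathbb B$,*

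$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}T\le c^H(m+\log A)\,\alpha .$$

See App. B.6. The number of symbols needed for a given accuracy does not depend on the number of states, and depends on the goals only through $m$. On a fixed time interval, we can use equal learning rates and sampled updates.

**Corollary 5.2.** *Fix $\alpha$, $\tau$ and $T$. Let $r(M,\eta)$ be the expected average of $R_1$ over the first $\lfloor TM/\eta\rfloor$ episodes of Alg. 1. Then*

$$\limsup_{M\to\infty}\ \limsup_{\eta\to0}\ r(M,\eta)\le\Gamma_T/T .$$

The proof is in App. B.7. The right side can be made arbitrarily small by the choice of $\alpha$ and $T$.

### 5.2 The symbols are needed

**Proposition 5.3.** *For every $M\ge1$ and $\delta\in(0,1/7)$, there is an MDP with $H=2$ and one-hot features with the following property. For every $\varepsilon\le\delta/A$, the optimal value of each commanded goal is at least $(1-2\delta)\gamma^2$. Yet, for every initialization and temperature schedule, the long-run average value of KERL with $M$ symbols is at most $5\delta\gamma^2$.*

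See App. B.8. The case $M=1$ is KERL without an idle coordinate. It also describes any initialization that is constant in $x$. Thus the bound in Theorem 4.2 must diverge as $\tau\to0$.

## 6 CONCLUSION

Given an idle action coordinate and a small random initialization, a hindsight actor–critic removes its own posterior-averaging bias. Whenever pooling commands makes the critic underestimate their values, the embeddings spread out, and they have only a bounded volume in which to do so. This yields global guarantees for both KERL and CRL.

**Limitations.** We assume a tabular critic, an exact actor, on-policy data and a state that includes the time step. We treat KERL's inner-product objective and not its default MMD objective. The constants are exponential in $H$ and the sufficient alphabets are very large, so these results establish convergence rather than sample efficiency. They suggest that neural agents may use redundant actuators or action chunks in the same way, but we have not tested this.

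## REPRODUCIBILITY STATEMENT

This work contains no experiments. Secs. 2–5 state all assumptions, and App. B proves every result.

## A RELATED WORK

**Guarantees for hindsight learning.** Relabeling (Andrychowicz et al., 2017) shares data across commands. The closest earlier guarantee is the approximate improvement lemma of Eysenbach et al. (2022), which requires filtering trajectories by a likelihood ratio. Anonymous (2026) defines the posterior-averaged occupancy and bounds the error of its random-feature embedding, without analyzing the closed loop. Hindsight imitation optimizes a lower bound on success (Ghosh et al., 2019) and has optimality guarantees at or near deterministic dynamics (Štrupl et al., 2025).

**Changing the critic or the action.** Posterior averaging can be avoided by Bellman backups (Eysenbach et al., 2021; Blier & Ollivier, 2021), by importance weights (Rauber et al., 2019), or by giving the task to the critic as an input (Borsa et al., 2019). Our results show that the information supplied by this last method can arise through training alone. Korniak et al. (2026) find empirically that action chunks help CRL by carrying more information about the goal, which is consistent with our mechanism.

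**Signaling games.** The actor and critic resemble the sender and receiver of Lewis (1969). The idea that costless signals can destabilize inefficient play goes back at least to Robson (1990), and the splitting of nearly equal embeddings resembles deterministic annealing (Rose, 1998). Learning to signal can fail: Hu et al. (2011) prove that reinforcement reaches partially pooling limits with positive probability. Calvano et al. (2026) study a reinforcement-learning sender in cheap talk. These signaling models have fixed payoffs. In ours, both the prior and the payoffs at a state change as the other states learn.

**Volume arguments.** Liouville's formula has been applied to evolutionary and learning dynamics by Eshel & Akin (1983), Cheung & Piliouras (2020) and Geng et al. (2026). The use of an entropy ceiling to bound average expansion appears in Ruelle (1996). Our contribution is to identify the divergence with hindsight bias and to derive optimality from it.

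**Monte Carlo control.** Even with one reward, Monte Carlo control may fail to converge when states can recur (Bertsekas & Tsitsiklis, 1996, Example 5.12). Wang et al. (2022) prove convergence in finite-horizon MDPs by backward induction, which we also use.

## B PROOF OF PAPER RESULTS

We use Liouville's formula. If $v_t$ is a vector field that is continuous in $(t,w)$ together with its derivative in $w$, then its flow $\Phi_t$ is a diffeomorphism onto its image, and

$$\log\det D\Phi_t(w)=\int_0^t(\operatorname{div}v_u)(\Phi_u(w))\,du. \tag{12}$$

### B.1 Proof of Lemma 3.2

Work in the space of bounded measurable tables with the supremum norm. On bounded sets and compact time intervals, the normalizers $Z_g(s)$ are bounded away from zero, uniformly in $g$. The right side of Eq. 4 is therefore locally Lipschitz, and a unique local solution exists.

Fix $(s,a,x)$ and let $n_t=\int_0^t\lambda_s\,d_u(s,a,x)\,du$. Variation of constants gives

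$$\omega_t(s,a,x)=e^{-n_t}\omega_0(s,a,x)+(1-e^{-n_t})\,\bar\mu_t(s,a,x), \tag{13}$$

where $\bar\mu_t$ is an average of the vectors $\mu_{g'}(s,a)$ over commands and past times. All these vectors lie in $\mathbb B$. The solution therefore stays in $\mathbb B$ and is global.

By Eq. 1, $\langle\bar\mu_t,\mathbf z(g)\rangle\le Q_g^*(s,a)$. Hence $(\mathcal K_g-Q_g^*)_+\le2e^{-n_t}$ for every $g$, and

$$\int_0^\infty\mathbb E_g\big[d_g\bar\pi_g(\mathcal K_g-Q_g^*)_+\big]\,dt\le\int_0^\infty2e^{-n_t}\dot n_t\,dt\le2 .$$

Integrate over $x$, then sum over $a$ and $s\in\mathcal S_j$. ∎

### B.2 Proof of Lemma 3.1

Fix $s$ and the solution of Eq. 4. Treat $d_g(s)$, $\mu_g(s,a)$ and $Z_g(s)$ as given functions of time along this solution. None of them depends on $x$. For $w=(w_a)_a\in(\mathbb R^m)^A$, define

$$p_{g,b}(w)=\frac1{Z_g(s)}\exp\Big(\frac1{\alpha_t}\sum_a\xi_{ba}\langle w_a,\mathbf z(g)\rangle\Big),$$

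$$v_t(w)_a=\mathbb E_g\Big[d_g(s)\sum_b\xi_{ba}\,p_{g,b}(w)\,\big(\mu_g(s,a)-w_a\big)\Big].$$

Every vector $\omega_t(s,\cdot,x)$ solves the same equation $\dot w=v_t(w)$. Thus $\omega_t(s,\cdot,x)=\Phi_t(\omega_0(s,\cdot,x))$, where $\Phi_t$ is the flow of $v$. Changing variables in the relative entropy gives

$$\mathcal D_t(s)=\mathcal D_0(s)-\int\log\det D\Phi_t\big(\omega_0(s,\cdot,x)\big)\,dx. \tag{14}$$

Since $\nabla_{w_a}p_{g,b}=\xi_{ba}\,p_{g,b}\,\mathbf z(g)/\alpha_t$, we have

$$\operatorname{div}v_t(w)=\sum_{a,b}\mathbb E_g\Big[d_g(s)\,p_{g,b}(w)\Big(\frac{\xi_{ba}^2}{\alpha_t}\big\langle\mathbf z(g),\mu_g(s,a)-w_a\big\rangle-m\,\xi_{ba}\Big)\Big].$$

At $w=\omega_t(s,\cdot,x)$, the inner product equals $Q_g(s,a)-\mathcal K_g(s,a,x)$, and $p_{g,b}(w)=\pi_g(b,x\mid s)$. The integral of the divergence over $x$ is therefore $B_s/\alpha_t-m\,d(s)$. Eqs. 12 and 14 now give Eq. 6.

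Multiply Eq. 6 by $\alpha_t$ and integrate. Since $\mathcal D_t\ge0$ and $\dot\alpha_t\le0$,

$$-\int_0^T\alpha_t\dot{\mathcal D}_t\,dt=\alpha_0\mathcal D_0-\alpha_T\mathcal D_T+\int_0^T\dot\alpha_t\mathcal D_t\,dt\le\alpha_0\mathcal D_0. \tag{15}$$

This proves Eq. 7. ∎

### B.3 Proof of Proposition 4.1

The Bellman equations give $Q_g^*(s,a)-Q_g(s,a)=\gamma\,\mathbb E_{s'}[V_g^*(s')-V_g(s')]\ge0$. Consequently,

$$[\bar\pi(Q^*-Q)]_j=\gamma R_{j+1}\le R_{j+1},\qquad R_{H+1}=0. \tag{16}$$

We first bound $U_j$. Pointwise,

$$(Q^*-\mathcal K)_+=(Q^*-Q)+(Q-\mathcal K)+(\mathcal K-Q^*)_+ .$$

Multiply by $\kappa'$ and apply $[\cdot]_j$. Use $\kappa'\ge\theta\nu$ on the left, and $\kappa'\le\bar\pi$ on the first and third terms on the right, which are nonnegative. This yields

$$U_j\le(c-1)\,(R_{j+1}+B_j+O_j). \tag{17}$$

Next, fix $s$ and $g$, and choose $b^*$ with $V_g^*(s)=\sum_a\xi_{b^*a}Q_g^*(s,a)$. For every $x$,

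$$V_g^*(s)\le\tilde{\mathcal K}_g(s,b^*,x)+\sum_a(Q_g^*-\mathcal K_g)_+(s,a,x).$$

Bound the first term using Eq. 3, multiply by $\nu_g(x\mid s)$, and integrate:

$$V_g^*(s)\le\sum_a\int\bar\pi_g\mathcal K_g\,dx+\alpha\log A+\sum_a\int\nu_g\,(Q_g^*-\mathcal K_g)_+\,dx .$$

Subtract $V_g(s)=\sum_a\int\bar\pi_gQ_g\,dx$ and use $\mathcal K\le Q^*+(\mathcal K-Q^*)_+$. Averaging over commands and visited states, then applying Eqs. 16 and 17, gives

$$R_j\le R_{j+1}+O_j+U_j+\alpha\log A\le cR_{j+1}+(c-1)B_j+cO_j+\alpha\log A .$$

By Eq. 17, the last expression also bounds $U_j$. Backward induction proves Eq. 8. ∎

### B.4 Proof of Theorem 4.2

By Eq. 5, Proposition 4.1 applies with $\kappa'=\kappa$ and $c=1+\varepsilon^{-2}$. Summing Eq. 7 over a layer gives

$$\int_0^TB_i\,dt\le m\int_0^T\alpha_t\,dt+|\mathcal S_i|\,\alpha_0Am\log\frac1\tau .$$

Integrate Eq. 8 and insert this bound and Lemma 3.2. Since $\sum_{i=j}^Hc^{\,i-j}(c-1)\le c^H$ and $c-1\ge1$, both $\int_0^TR_j\,dt$ and $\int_0^TU_j\,dt$ are at most $\Gamma_T$. The case $j=1$ is Eq. 9.

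Finally, $\nu\le\bar\pi/\varepsilon$ implies $[\nu|\mathcal K-Q^*|]_j\le U_j+O_j/\varepsilon$. The time integral of the last term is at most $2SA/\varepsilon\le\Gamma_T$, which proves Eq. 10. ∎

### B.5 Proof of Theorem 4.3

Set $\mathcal K_g=e^{f_g}/N$ and $y_g=f_g+e^{f_g}$. The map $f_g\mapsto y_g$ is an increasing diffeomorphism of $\mathbb R$, with $\partial f_g/\partial y_g=\sigma(-f_g)$. Eq. 11 becomes

$$\dot y_g=d(s,a,x)\big(\rho^\pi(g\mid s,a,x)-\mathcal K_g\big). \tag{18}$$

**Bounds on the solution.** Initially $\mathcal K_g\le1$, and $\dot y_g\le0$ whenever $\mathcal K_g\ge1$. Hence $\mathcal K_g\le1$ and $y_g\le2N$ at all times.

Let $n_t=\int_0^td_u(s,a,x)\,du$. Since $\mathcal K_g\le e^{y_g}$, Eq. 18 gives $\frac d{dt}e^{-y_g}\le\dot n_t$. Initially $|y_g|\le1$, and $\int n_t\,dx\le t$. Jensen's inequality then gives

$$y_g\ge-\log(e+n_t),\qquad\int\log(e+n_t)\,dx\le\ell_T\quad(t\le T). \tag{19}$$

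In particular, $\int f_g\,dx\ge-N-\ell_T$. By Jensen's inequality again, the normalizers are bounded away from zero on $[0,T]$. The data density is then bounded, so the locally unique solution cannot blow up.

**The actor.** Eq. 3 holds for $f$. The scores $f$ and $\mathcal K$ order actions identically. Since $\mathcal K\le1$, a difference of two values of $\mathcal K$ is at most the corresponding difference of $f$ in absolute value. Averaging with $\xi$ multiplies both differences by $1-A\varepsilon$. Thus Eq. 3 also holds for $\mathcal K$.

**Overestimation.** By Eq. 1, $\rho^\pi(g\mid s,a,x)\le Q_g^*(s,a)$. The times at which $\mathcal K_g>Q_g^*$ therefore form an initial interval, on which $\dot y_g\le-d(s,a,x)(\mathcal K_g-Q_g^*)$. Eq. 19 gives

$$\int_0^Td(s,a,x)\,(\mathcal K_g-Q_g^*)_+\,dt\le1+\log(e+n_T).$$

Each command contributes at most $d(s,a,x)$ to the data density. Summing over the $N$ commands yields $\int_0^TO_j\,dt\le|\mathcal S_j|AN(1+\ell_T)$.

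**Volume law.** Repeat App. B.2 in the $AN$ coordinates $y$. The component $(a,g)$ of the vector field is

$$\mathbb E_{g'}\Big[d_{g'}(s)\,\bar\pi_{g'}(a,x\mid s)\,\big(\langle\mu_{g'}(s,a),\mathbf z(g)\rangle-\mathcal K_g(s,a,x)\big)\Big].$$

With the normalizers treated as given, $y_g(s,a,x)$ enters only through $\bar\pi_g$ and $\mathcal K_g$. Their derivatives are $\kappa_g\sigma(-f_g)/\alpha_t$ and $\sigma(f_g)/N\le1/N$. Hence the differential entropy $h_t(s)$ of these coordinates satisfies

$$\dot h_t(s)\ge\frac{[\kappa'(Q-\mathcal K)]_s}{\alpha_t}-d(s),\qquad\kappa'=\kappa\,\sigma(-f).$$

Since $e^f\le N$, we have $\frac{\varepsilon^2}{N+1}\nu\le\kappa'\le\bar\pi$.

On $[0,T]$, each variable $2N-y_g$ is nonnegative with mean at most $2N+\ell_T$. The exponential law maximizes entropy at a given mean, so $h_t\le h_{\max}\triangleq AN\log\big(e(2N+\ell_T)\big)$. Also $h_0\ge AN\log\tau$, because $\partial y_g/\partial f_g\ge1$. Applying Eq. 15 to $h_{\max}-h_t$ gives

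$$\int_0^TB_j\,dt\le\int_0^T\alpha_t\,dt+\alpha_0|\mathcal S_j|AN\log\frac{e(2N+\ell_T)}\tau .$$

Proposition 4.1 with $\theta=\varepsilon^2/(N+1)$ completes the proof, as in App. B.4. ∎

### B.6 Proof of Theorem 5.1

We now apply Eq. 12 to the whole table, which evolves in $\Omega=\mathbb B^{SAM}$. Only derivatives of an entry's velocity with respect to that same entry contribute to the divergence. The quantity $d_g(s)$ depends only on earlier layers, and $\mu_g(s,a)$ only on later ones. The normalizer $Z_g(s)$ does depend on the entry. Differentiating Eq. 2 gives

$$\nabla_{\omega(s,a,x)}\bar\pi_g(a,x\mid s)=\frac{\kappa'_g(s,a,x)}\alpha\,\mathbf z(g),\qquad\kappa'=\kappa-\frac{\bar\pi^2}M .$$

By Cauchy–Schwarz, $\bar\pi^2\le\nu\kappa$. Scores lie in $[-1,1]$, so $\nu\le e^{2/\alpha}\le M/2$. Therefore $\frac12\varepsilon^2\nu\le\kappa'\le\bar\pi$. With $B_j=[\kappa'(Q-\mathcal K)]_j$, the total divergence is

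$$M\sum_{j=1}^Hc^{\,j-1}\Big(\frac{B_j}\alpha-m\Big).$$

The flow $\Phi_n$ maps $\Omega$ injectively into itself, so $\int_\Omega\det D\Phi_n\le\operatorname{vol}(\Omega)$. By Markov's inequality and the Borel–Cantelli lemma, almost every initial table satisfies $\det D\Phi_n\le n^2$ for all large integers $n$. For such tables,

$$\int_0^n\sum_jc^{\,j-1}B_j\,dt\le\alpha mn\sum_jc^{\,j-1}+\frac{2\alpha\log n}M .$$

Insert this and Lemma 3.2 into Eq. 8 with $j=1$. We obtain $\mathrm{Reg}(n)\le c^H(m+\log A)\alpha n+O(\log n)$. Monotonicity of $\mathrm{Reg}$ extends the conclusion to real $T$. ∎

### B.7 Proof of Corollary 5.2

Let $F(\omega)$ be the right side of Eq. 4. On tables with values in $\mathbb B$, both $F$ and $R_1$ are Lipschitz for the $L^1(dx)$ norm, with constants that do not depend on $\mathcal X$. Indeed, they are built from bounded Lipschitz functions of the entries by integration, multiplication, and division by normalizers $Z_g(s)\ge e^{-1/\alpha}$.

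Fix $M$ and let $\eta\le1$. The iterates of Alg. 1 stay in $\mathbb B$. Each episode adds $(\eta/M)F(\omega)$ and a martingale difference of size $O(\eta)$. Over $\lfloor TM/\eta\rfloor$ episodes, the martingale has variance $O(\eta)$. By Doob's and Grönwall's inequalities, the iterates converge in probability to the flow, uniformly on $[0,T]$, as $\eta\to0$.

As $M\to\infty$, the empirical law of the $M$ initial vectors $\omega_0(\cdot,\cdot,x)$ converges almost surely, in the Wasserstein-1 distance, to the uniform law on $(\tau\mathbb B)^{SA}$. Take an optimal coupling of these two laws as the symbol space. Regret depends only on the law of the initial vector, so this does not change the regret of either flow. Grönwall's inequality in $L^1$ shows that the difference of their regrets tends to zero. Theorem 4.2 and bounded convergence finish the proof. ∎

### B.8 Proof of Proposition 5.3

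Let $N=\lceil M/\delta^2\rceil$ and $L=\lceil1/\delta\rceil$. Commands are uniform on $\{1,\dots,N\}$. There is a terminal state with each goal label $0,\dots,N$, and all other states have label $0$. The actions are $0$ and the pairs $(i,l)$, for $1\le i\le N$ and $1\le l\le L$.

- At the initial state, action $0$ leads to a junction. At the junction, $(i,l)$ leads to terminal $i$, and action $0$ leads to terminal $0$.
- At the initial state, $(i,l)$ leads to a shortcut state for $i$. From there, every action leads to terminal $i$ with probability $\delta$, and otherwise to terminal $0$.

Going through the junction has value at least $\gamma^2(1-A\varepsilon)^2\ge\gamma^2(1-2\delta)$.

Call a symbol *persistent* if the probability of using it at the initial state has infinite time integral. Let $\beta_t$ be the probability of using any other symbol there, so that $\int_0^\infty\beta_t\,dt<\infty$. For a persistent symbol, exploration makes $n_t\to\infty$ in Eq. 13 for every action. After a finite time, all its entries at the initial state are thus within $\gamma^2\delta/4$ of the corresponding averages $\bar\mu_t$.

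For action $(g,l)$, coordinate $g$ of $\bar\mu_t$ equals $\gamma^2\delta$. For action $0$, coordinates $1,\dots,N$ are nonnegative and sum to at most $\gamma^2$, so at most $2/\delta$ of them exceed $\gamma^2\delta/2$.

At each late time, all but $2M/\delta$ commands therefore score each of their $L$ shortcut actions at least as highly as action $0$, on every persistent symbol. Given such a symbol, they intend action $0$ with probability at most $1/(L+1)\le\delta$. Action $0$ is consequently executed with probability at most

$$\frac{2M}{\delta N}+\delta+A\varepsilon+\beta_t\le4\delta+\beta_t .$$

Action $0$ has value at most $\gamma^2$, and every other action has value at most $\gamma^2\delta$. The mean value is thus at most $\gamma^2(5\delta+\beta_t)$, and averaging over time proves the claim. ∎
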